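# On the Instability of the Budget-Conscious by Bid and by Price Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to add budgets to the Generalized Second Price auction is to keep its ranking and its prices, and to give each player in turn the highest free slot that his declared budget covers. Díaz, Giotis, Kirousis, Markakis and Serna state that this auction always has an envy-free Nash equilibrium when budgets are private and affordability is tested at the player's own bid. We show that this statement is false. Envy-free equilibria can fail to exist with two slots, and pure equilibria are guaranteed, for all instances and tie-breaking orders, only with at most two slots. Our main result is that neither approximation nor a different test rate restores existence. For every $\alpha\ge1$, every $k\ge188$ and every $n\ge k$, we construct an instance with $k$ slots and $n$ players that has no multiplicative $\alpha$-approximate pure equilibrium. It works for every tie-breaking order and every test rate that is a function of the player's bid and price and lies between them. For the test at the player's own bid, and geometric click-through rates of any fixed ratio $R>1$, we also prove a lower bound of $R^{\Omega(\sqrt k)}$ on the approximation factor.

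## 1 Introduction

In the Generalized Second Price (GSP) auction, advertisers are ranked by their bids and each pays the next lower bid for every click. The auction is not truthful, so the case for it rests largely on its stable outcomes. Without budgets it always has a pure Nash equilibrium in which no advertiser envies another.

Advertisers do have budgets, and a high slot may attract more clicks than its occupant can pay for. Díaz et al. [5] asked whether a simple second-price auction can respect budgets and remain stable. Two of their proposals keep the ranking and the prices of GSP and only add an affordability test. The *budget-conscious by price* auction, BCSP(price), tests a player at the price he is charged. The *budget-conscious by bid* auction, BCSP(bid), tests him at his own bid. Their third proposal, BCSP(best offer), sells the slots one at a time and ranks the players anew for each.

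A main conclusion of [5] is that the choice of test matters: BCSP(price) may have no equilibrium, whereas BCSP(bid) always has an envy-free one [5, Theorem 4]. It is then natural to ask which tests between these two are stable, and whether the others are at least approximately stable. We show that none of them, BCSP(bid) included, guarantees any constant approximation.

**Our contribution.** We work in the model of [5]. Budgets are hard and pairwise distinct, and players may misreport both values and budgets. All equilibria are pure. In an $\alpha$-equilibrium, no player can multiply his utility by more than $\alpha$.

- For any distinct click-through rates, BCSP(bid) may have no envy-free equilibrium if there are $k\ge2$ slots, and no equilibrium at all if $k\ge3$ (Theorem 1). Only the case $k=3$ of the second claim needs a particular tie-breaking order. This refutes [5, Theorem 4]. For $k\le2$ an equilibrium always exists (Theorem 2).
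- For every $\alpha\ge1$ and all $n\ge k\ge188$, one instance with $n$ players has no $\alpha$-equilibrium under BCSP(price), under BCSP(bid), or under any test rate between the two that depends only on the player's bid and price (Theorem 3). The tie-breaking order is arbitrary.
- The click-through rates of that instance fall faster as $\alpha$ grows. For BCSP(bid), the factor is also unbounded when they fall geometrically at any fixed ratio $R>1$. It is then at least $R^{\Omega(\sqrt k)}$ in the worst case (Theorem 4).

The common cause is that a winner may lower his bid and *keep his slot*, because the players who overtake him have declared that they cannot afford it. Envy-freeness does not exclude this deviation. To exclude it, some other player must stand ready to take the slot. In our instances there are too few such players.

### 1.1 Related work

Varian [11] and Edelman et al. [4] proved that GSP without budgets has envy-free equilibria. Aggarwal et al. [1] obtained such equilibria in a top-down auction where each player may exclude the slots *below* a cutoff. A budget test instead excludes the slots *above* one. The model with budgets is due to Ashlagi et al. [3], who reach envy-free outcomes by an ascending auction. Arnon and Mansour [2] study repeated second-price auctions with budgets, and Voudouris [12] bounds the liquid welfare at equilibria of GSP without a test.

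The closest work is [5], whose definitions and numbering we quote from the arXiv version. Its negative results concern exact equilibria. For BCSP(bid) they require public budgets [5, Theorem 6], and so do not apply when the declared budget is part of a strategy. We use no result of [5], and nothing here contradicts its existence theorem for BCSP(best offer).

Non-existence results are also known for other advertising games. Feng et al. [6] study strategically reported budgets in an autobidding market. Filos-Ratsikas et al. [7] rule out additively approximate equilibria in first-price pacing games. We know of no earlier bound on approximate equilibria for the auctions of [5].

The allocation rule we study is the parking process of Konheim and Weiss [9]. The comparison of two runs in Lemmas 2 and 3 is a standard device in the analysis of greedy matching, as in Karp et al. [8]; see also the survey [10].

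## 2 Preliminaries

There are $k$ slots with click-through rates $\theta_1>\dots>\theta_k>0$. A slot is *higher* if its index is smaller. There are $n\ge k$ players. Player $i$ has a value $v_i>0$ per click and a budget $B_i>0$, and the budgets are pairwise distinct. His utility from slot $j$ at price $p$ per click is $\theta_j(v_i-p)$ if he can *afford* it, that is, if $\theta_jp\le B_i$. Otherwise it is $-\infty$. A *winner* is a player who gets a slot. A *loser* pays nothing and has utility $0$.

### 2.1 Second-Price Auctions with an Affordability Test

Player $i$ submits a *value-bid* $b_i\ge0$ and a *budget-bid* $g_i\ge0$. The word bid alone refers to $b_i$. Players are ranked by decreasing bid, with ties broken by a fixed order. The *price* $p_i$ is the bid of the next player in the ranking, or $0$ if $i$ is last.

**Definition 1 (Budget-Conscious with Test $\varphi$).** A *test* is any function $\varphi$ with $p\le\varphi(b,p)\le b$ for all $b\ge p\ge0$. Player $i$ is *eligible* for slot $j$ if $\theta_j\varphi(b_i,p_i)\le g_i$. In BCSP($\varphi$), the players take turns in ranking order. Each receives the highest free slot for which he is eligible, if there is one, and pays $p_i$ per click.

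The test $\varphi(b,p)=p$ gives BCSP(price), and $\varphi(b,p)=b$ gives BCSP(bid). We assume neither continuity nor monotonicity of $\varphi$.

### 2.2 Stable profiles

**Definition 2 (Approximate Equilibrium).** Let $\alpha\ge1$. A profile with utilities $u_i$ is an *$\alpha$-equilibrium* if, for each $i$, we have $u_i\ge0$ and no change of $\langle b_i,g_i\rangle$ gives $i$ more than $\alpha u_i$.

Bidding $0$ guarantees non-negative utility, so the $1$-equilibria are exactly the Nash equilibria. In an $\alpha$-equilibrium every winner can afford his slot and pays at most his value.

**Definition 3 (Envy-Freeness).** An outcome is *envy-free* if all slots are filled, all utilities are non-negative, and no player would be better off with another player's slot at that player's price.

### 2.3 Deviations

Fix a profile and a number $t\ge0$. A player is *$t$-high* if he bids more than $t$. The last $t$-high player in the ranking, if there is one, is the *$t$-pivot*. For any other player $i$,

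$$b_i>t\iff p_i>t. \tag{1}$$

Fix a number $t^+>t$ that is smaller than every bid exceeding $t$. Player $i$ *moves to $t$* if he changes his bid to $t^+$. His price is then at most $t$, and the players above him are exactly the other $t$-high players, in their old order. At most two of them have a new price. One is the former immediate predecessor of $i$. The other is the $t$-pivot, whose price becomes $t^+$. The words "high", "pivot" and "holds" always refer to the original profile.

**Lemma 1.** *Suppose that, with his old bid or a new one, player $i$ has price at most $t$ and finds slot $j$ free at his turn. If $\theta_jt\le B_i$, then some budget-bid gives him utility at least $\theta_j(v_i-t)$.*

*Proof.* Let $r$ be the value of $\varphi$ at his bid and price, and let him declare $g_i=\theta_jr$. This does not affect earlier turns. If $r>0$, he gets slot $j$. If $r=0$, his price is $0$ and he gets slot $j$ or a higher one. ∎

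We use Lemma 1 without mention whenever a deviating player takes a free slot.

**Lemma 2.** *Let $i$ move to $t$. Of the slots not held by $t$-high players, all but at most two are free at his turn. Under BCSP(bid), all of them are free.*

*Proof.* Go through the $t$-high players in order. Let $F$ and $F'$ be the sets of free slots in the original run and in the new run. Initially $F\setminus F'$ is empty. The original turn of $i$ does not enlarge it. A player whose eligibility has changed enlarges it by at most one. There are at most two such players, and none under BCSP(bid).

Now take a player whose eligibility is unchanged. He adds a slot to $F\setminus F'$ only if, in the new run, he takes a slot $j'\in F$ that he does not take originally. In that case he originally takes a higher slot $j$. We have $j\notin F'$, since otherwise he would not choose $j'$. So $j$ leaves $F\setminus F'$ as $j'$ enters, and its size does not grow. ∎

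**Lemma 3.** *Under BCSP(bid), suppose that $i$ holds slot $j$ and does not find it free when he moves to $t$. Then, in the original profile, some $t$-high player ranked below $i$ is eligible for $j$ and gets a lower slot or none.*

*Proof.* No other player's eligibility changes. The $t$-high players originally above $i$ choose as before and leave $j$ free. From then on, the two runs differ only in that $j$ is free in the new one, until some player takes it. For that player, $j$ is the highest free slot for which he is eligible. So he originally gets a lower slot or none. ∎

We call such a player a *guard* of slot $j$.

## 3 The Budget-Conscious by Bid Auction: Exact Equilibria

The proof of [5, Theorem 4] relies on the assertion, in Section 2.2 of that paper, that bids realizing an envy-free outcome under BCSP(bid) form a Nash equilibrium. This overlooks the need for guards, and no other choice of bids repairs it.

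**Theorem 1.** *For every $k\ge2$ and all $\theta_1>\dots>\theta_k>0$, there is an instance with $k+1$ players on which BCSP(bid) has*

*(a) no envy-free Nash equilibrium, for any tie-breaking order;*

*(b) no Nash equilibrium if $k=3$ and ties favor smaller budgets;*

*(c) no Nash equilibrium if $k\ge4$, for any tie-breaking order.*

*Proof.* Let $\rho=\min_{j<k}\theta_j/\theta_{j+1}$. Give the players distinct budgets in $(1,\rho)$. Give them a common value $v$ with $(\theta_j-\theta_{j+1})v>\rho$ for all $j\le k$, where $\theta_{k+1}=0$. Any slot at an affordable price is then strictly better than any lower slot, and than losing. Figure 1 shows an example.

| | Player 1 | Player 2 | Player 3 |
|---|---|---|---|
| Value | 5 | 5 | 5 |
| Budget | 1.3 | 1.2 | 1.1 |

**Fig. 1.** With $\theta_1=1$ and $\theta_2=1/2$, no equilibrium of BCSP(bid) is envy-free.

Consider a Nash equilibrium. By Lemma 2, a loser could take any empty slot at price $0$. So all slots are filled and there is exactly one loser, $\ell$. Let $\beta_j$ and $\pi_j$ be the bid and the price of the holder of slot $j$. The loser finds slot $j$ free if he moves to $\beta_j$, and the holder can afford his slot. Hence

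$$\theta_j\beta_j>B_\ell>1\qquad\text{and}\qquad\theta_j\pi_j<\rho. \tag{2}$$

For $j<j'$ this gives

$$\pi_j<1/\theta_{j+1}<\beta_{j'}. \tag{3}$$

Everyone ranked below the holder of $j$ bids at most $\pi_j$. So the holders of all lower slots are ranked *above* him. In particular, $\pi_j\ge\beta_{j-1}>0$ for $j\ge2$.

Suppose $\pi_j>0$. The holder of $j$ would gain if he could keep his slot by moving to some $t<\pi_j$. By Lemma 3, for each such $t$ there is a $t$-high guard, and only $\ell$ can be one. Therefore

$$\pi_j>0\ \Longrightarrow\ \ell\text{ is ranked below the holder of }j\text{, and }b_\ell=\pi_j. \tag{4}$$

Thus all positive prices paid by winners are equal.

(a) If the outcome is envy-free, then $\ell$ can afford no slot at its price, so $\pi_j>1/\theta_j$ for all $j$. With (3) we get $0<\pi_1<1/\theta_2<\pi_2$, contradicting (4).

(b) We have $\pi_3\ge\beta_2\ge\pi_2>0$, so (4) gives $\beta_2=\pi_2=b_\ell$. The holder $h$ of slot $2$ ties with $\ell$ and is ranked above him, so $B_h<B_\ell$. But (2) gives $B_\ell<\theta_2\pi_2\le B_h$.

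(c) By (3) we have $0<\pi_2<\beta_3\le\pi_4$, contradicting (4). ∎

Three slots are necessary for non-existence.

**Theorem 2.** *If $k\le2$, then BCSP(bid) has a Nash equilibrium for every instance and every tie-breaking order.*

*Proof.* Suppose first that $k=1$ or $n=2$. Let one player submit $\langle H,\theta_1H\rangle$, where $H$ exceeds all values, and let the others bid $0$. The winners pay nothing, and slot $1$ costs $H$ for anyone but its holder. This is an equilibrium.

Now let $k=2$ and $n\ge3$. Put $p=\max_i\min\{v_i,B_i/\theta_2\}$. Since budgets are distinct, at most one maximizer has value above $p$. Let $x$ be that maximizer if he exists, and any maximizer otherwise. At a price of $p$ or more, nobody has positive utility from slot $1$, and nobody but $x$ has positive utility from slot $2$.

Choose two other players $z$ and $y$, with $z$ ahead of $y$ in the tie-breaking order. Let $x$, $z$ and $y$ submit $\langle2p,2\theta_2p\rangle$, $\langle p,\theta_2p\rangle$ and $\langle p,\theta_1p\rangle$, and let the rest bid $0$. Then $x$ gets slot $2$ at price $p$, with non-negative utility. Player $y$ gets slot $1$ for free and cannot do better.

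If a player other than $y$ deviates, there remain two others who bid at least $p$, one eligible for both slots and one for slot $2$ only. To win, he must be ranked above one of them. He then pays at least $p$ and does not gain. ∎

## 4 Budget-Conscious Auctions with an Arbitrary Test

The instances of Theorem 1 have a single loser, and their winners gain relatively little from a lower price. One might therefore hope for equilibria when there are many players, or for approximate equilibria, or for a better test. Our main theorem excludes all three.

**Theorem 3.** *For every $\alpha\ge1$ and all $n\ge k\ge188$, there is an instance with $n$ players and $k$ slots on which BCSP($\varphi$) has no $\alpha$-equilibrium, for any test $\varphi$ and any tie-breaking order.*

*Remark.* That BCSP(price) can lack exact equilibria is the statement of [5, Theorem 2]. The instance used there has rates $1,0.4$, values $50,16,8$ and budgets $50,5,2$. It does have an equilibrium when budgets may be misreported: the bids $100,9,0$, with all budget-bids equal to $100$. Theorem 3 shows that the statement is nevertheless true.

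**The instance.** Put

$$\delta=\frac1{2\alpha},\qquad R=20\alpha^2,\qquad\theta_j=R^{-j}.$$

Divide the first $187$ slots into $17$ *blocks* of $11$ consecutive slots. The block with slots $a,\dots,a+10$ has three *block players* of its own, shown in Figure 2. The other $n-51$ players are *fillers*, with value $2$ and budgets $1,2,3,\dots$. All budgets are distinct, and all values are at most $5R$.

| | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| Value | $4+2\delta$ | $(4+\delta)R$ | $5R$ |
| Budget | $(4+2\delta)\theta_a$ | $(4+\delta)\theta_a$ | $4\theta_a$ |

**Fig. 2.** The players of the block whose first slot is $a$.

The idea is that competition inside a block forces $X$ and $Y$ to bid at least nearly their values, which are far apart. If they also pay that much, each needs someone ready to take his slot, and $Z$ cannot serve both. A player can escape by being a pivot, since a pivot may pay far less than he bids. However, all blocks use the same price levels, and each level has only one pivot. So some block has none.

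For the rest of the section, fix a test and a tie-breaking order, and suppose that we are given an $\alpha$-equilibrium. Lemmas 4 and 5 locate the block players, Lemma 6 isolates one block, and Lemmas 7 and 8 determine what happens inside it. Note first that, by his budget,

$$\text{a block player who holds a slot above his block pays at most }5/R<1. \tag{5}$$

**Lemma 4.** *Each player of the block starting at $a$ has positive utility and holds a slot of index at most $a+5$.*

*Proof.* We use induction over the blocks, from the top. Consider a $2$-high player, other than the $2$-pivot, who holds a slot of this block. He pays more than $2$, so he is not a filler. He is not from a later block by (5), nor from an earlier one by induction. So he is one of the three players of this block.

Thus at most four of the eleven slots are held by $2$-high players. By Lemma 2, a player $i$ of the block who moves to $2$ finds one of its slots free. He can afford it and $v_i\ge4$, so $u_i>0$.

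Suppose that $i$ holds no slot of index at most $a+5$. Then at most three of the slots $a,\dots,a+5$ are held by $2$-high players, so he finds one of these six free. It gives him at least

$$\theta_{a+5}v_i/2=(R/2)\,\theta_{a+6}v_i>\alpha u_i,$$

a contradiction. ∎

Together with (5), this shows that

$$\text{a winner who pays more than 2 is a block player in one of the first six slots of his own block.} \tag{6}$$

**Lemma 5.** *At most three block players hold slots outside their own blocks.*

*Proof.* Since $n\ge188$, some player holds none of the first $187$ slots. By Lemma 4 he is a filler, so his utility is at most $2\theta_{188}$. If he moved to $1$ and found one of these slots free, he would get at least $\theta_{187}>2\alpha\theta_{188}$.

By Lemma 2, all but at most two of these slots are therefore held by $1$-high players. By (1), at most three of them are held at a price of $1$ or less. The claim follows from Lemma 4 and (5). ∎

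For a player with bids $\langle b,g\rangle$ and price $p>0$, define his *cap* to be the least integer $c$ with $R^{-c}\varphi(b,p)\le g$, or $\infty$ if $g=0$. The cap need not lie in $\{1,\dots,k\}$. The player is eligible for slot $j$ exactly when $j\ge c$. Let

$$T=\{2,\ 4,\ 4+\delta,\ 5,\ 4R\}.$$

For each $t\in T$ that has a pivot, let $c_t$ be the cap that the pivot would have at price $t^+$. Call the block starting at $a$ *regular* if

1. it is not the first block;
2. its three players hold slots in it;
3. none of its slots is held by a $t$-pivot with $t\in T$, or by one of the two highest-ranked winners;
4. no $c_t$ lies in $[a-3,a+1]$.

These conditions exclude at most $1+3+7+5=16$ blocks, so a regular block exists. Fix one, starting at $a$. We call its players $X,Y,Z$ *insiders*, and all other players *outsiders*. By conditions 2 and 3, equivalence (1) holds for every insider and every $t\in T$. By (6) and condition 3, an outsider who holds a slot of this block bids at most $2$.

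**Lemma 6.** *If an insider $i$ moves to some $t\in T$, then no outsider takes slot $a$ or $a+1$ before his turn.*

*Proof.* Suppose that the outsider $y$ does. In the new run his price exceeds $t$, and his cap $c'$ is at most $a+1$.

The slots $a-4,\dots,a-1$ are the last four of the previous block. By (6), the only $2$-high player who can hold one of them is the $2$-pivot. So at least three of them are not held by $t$-high players. By Lemma 2, one of them is free at the turn of $i$, and hence at the turn of $y$. Since $y$ passes it over, $c'\ge a-3$. By condition 4, $y$ is not the $t$-pivot. His original price therefore also exceeds $t\ge2$.

We claim that his original cap $c$ lies in $[a-5,a+3]$. This is clear if his price has not changed. Otherwise he was the immediate predecessor of $i$. By condition 3, two winners were ranked above $i$, so some winner was ranked above $y$. That winner pays at least $b_y$, which gives $b_y\le5R$. The old and new values of $\varphi$ for $y$ thus both lie in $(2,5R]$. They differ by a factor less than $R^2$, so $|c-c'|\le2$, as claimed.

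In the original run, everyone ranked above $y$ has price at least $b_y>2$. By (6), slot $a+10$ is free at the turn of $y$. Hence $y$ wins a slot in $[a-5,a+10]$, and he pays more than $2$. By (6), this is one of the first six slots of his own block. As $a-5,\dots,a-1$ are the last five slots of the previous block, $y$ is an insider, a contradiction. ∎

**Lemma 7.** *Player $X$ holds slot $a$, and player $Y$ holds slot $a+1$.*

*Proof.* We apply the same argument first to $(i,j,t)=(X,a,4+\delta)$ and then to $(i,j,t)=(Y,a+1,4R)$. In both cases

$$\theta_jv_i=B_i\le5\theta_a\qquad\text{and}\qquad\theta_j(v_i-t)=\delta\theta_a.$$

Suppose that $i$ does not hold $j$. Then he holds a lower slot, so $u_i\le5\theta_a/R$.

No $t$-high player holds $j$. Indeed, an outsider holding it bids at most $2$. An insider holding it is $Y$ or $Z$ in the first case, and $Z$ in the second. His budget is at most $\theta_jt$, so he pays at most $t$, and by (1) he bids at most $t$.

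If $b_i>t$, then $j$ is already free at the turn of $i$. He can afford it at his current price, which is at most $v_i$. Taking it multiplies his positive utility by at least $R>\alpha$.

If $b_i\le t$, let him move to $t$. All players above the $t$-pivot choose as before. The pivot is an outsider, so he does not take $j$ by Lemma 6. Thus $i$ gets at least $\delta\theta_a=10\alpha\theta_a/R>\alpha u_i$. Both cases contradict the equilibrium condition. ∎

Since $X$ pays at most $4+2\delta\le5$, equivalence (1) gives $b_X\le5$.

**Lemma 8.** *Player $Y$ pays more than $4R$, and player $X$ pays more than $4$.*

*Proof.* By (1), it suffices to prove these bounds for their bids.

Suppose $b_Y\le4R$, and let $Z$ move to $4R$. Only outsiders are then above him, so slot $a+1$ is free by Lemma 6. He can afford it, and it gives him at least $\theta_{a+1}R=\theta_a$. His current utility is at most $5R\theta_{a+2}=5\theta_a/R<\theta_a/\alpha$, a contradiction.

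Suppose $b_X\le4$. Let $i$ be the higher-ranked of $Y$ and $Z$, let $i'$ be the other, and let $i$ move to $4$. Then $X$ is below him, and no outsider takes slot $a$ before him.

If $i'$ is now above $i$, then $i'$ was originally above $X$ and passed over slot $a$, so he was not eligible for it. He is neither the $4$-pivot nor the former predecessor of $i$, so he is still not eligible.

Hence $i$ finds slot $a$ free. He can afford it, and it gives him at least $(4R-4)\theta_a$. His current utility is at most $5R\theta_{a+1}=5\theta_a$. Since $4R-4>5\alpha$, this is a contradiction. ∎

*Proof of Theorem 3.* By Lemmas 7 and 8, $u_X<2\delta\theta_a$ and $u_Y<\delta\theta_a$. It therefore suffices to give $X$ or $Y$ a deviation worth at least $2\alpha\delta\theta_a=\theta_a$.

If $b_Z\le5$, let $Y$ move to $5$. Only outsiders are above him, so slot $a+1$ is free by Lemma 6. It gives him at least $\theta_{a+1}(4R-5)>\theta_a$.

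If $b_Z>5$, then both $Y$ and $Z$ have prices above $5\ge b_X$. So both are ranked above $X$, and neither is his immediate predecessor. Both passed over slot $a$, so neither is eligible for it. Let $X$ move to $2$. The prices of $Y$ and $Z$ do not change, and by Lemma 6 no outsider takes slot $a$. So $X$ finds it free and gets at least $2\theta_a$.

In both cases the profile is not an $\alpha$-equilibrium. ∎

## 5 The Budget-Conscious by Bid Auction with Slowly Decaying Rates

In Theorem 3 the ratio between consecutive click-through rates grows with $\alpha$. For BCSP(bid) we can fix this ratio, as close to $1$ as we like, and let the number of slots grow instead.

**Theorem 4.** *Let $R>1$, let $d\ge2$ be an integer, and let $n\ge k\ge100d^2$. There is an instance with $n$ players and rates $\theta_j=R^{-j}$, $j\le k$, on which BCSP(bid) has no $\alpha$-equilibrium, for any tie-breaking order, whenever*

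$$1\le\alpha\le\frac{(1-R^{-1/3})\,R^{d/2}}{15d}.$$

*For fixed $R$ and $d=\lfloor\sqrt k/10\rfloor$, this bound is $R^{\Omega(\sqrt k)}$.*

*Proof.* Put $\eta=1-R^{-1/3}$, $N=7d$, $L=5d$ and $\delta=\eta R^{-d/2}/N$. Then

$$\delta R^d>2\alpha\qquad\text{and}\qquad\alpha N\delta<1-1/R. \tag{7}$$

For $1\le\ell\le N$, let $w_\ell=1+(N-\ell)\delta$. We have $1\le w_\ell<1+\eta\le\min\{2,R^{1/3}\}$.

From the top, form $10d+4$ blocks of $8d$ consecutive slots. At least $d$ slots remain below them. In the block with slots $a+1,\dots,a+8d$, we call slot $a+j$ *position* $j$. This block has $N$ players, and its player $\ell$ has value $w_\ell R^\ell$ and budget $w_\ell R^{-a}$. These values increase with $\ell$. All other players are fillers, with value $R^{2/3}$ and budgets $2,3,\dots$. The budgets are distinct. A block player can afford a slot above his block only at a price below $R^{1/3}$.

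Suppose that we are given an $\alpha$-equilibrium. Lemma 2 and the first inequality in (7) give the following rule.

> $(*)$ Let $i$ be a loser, or the holder of a slot of index at least $j+d$. If $0\le t\le(1-\delta/2)v_i$ and $\theta_jt\le B_i$, then slot $j$ is held by a $t$-high player.

Otherwise, moving to $t$ would give $i$ at least $\theta_jv_i\delta/2>\alpha u_i$. Note that $1-\eta\le1-\delta/2$.

*Step 1: every block player holds a slot in or above his block.* We use induction over the blocks. If $i$ is a counterexample, apply $(*)$ with $t=R^{2/3}\le(1-\eta)v_i$. It shows that positions $1,\dots,N+1$ of his block are all held by $t$-high players. Apart from the pivot, these pay more than $t$. So they are not fillers, not from later blocks, and by induction not from earlier blocks. But the block has only $N-1$ players besides $i$, a contradiction.

*Step 2: choosing a block.* Some player holds none of the first $k-1$ slots, and by Step 1 he is a filler. Apply $(*)$ to him with $t=R^{1/3}=(1-\eta)R^{2/3}$. Every block slot is then held by an $R^{1/3}$-high player. So the only block player who can be outside his block is the $R^{1/3}$-pivot. Let

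$$T=\{R^{2/3}\}\cup\{R^j:1\le j\le L+1\}\cup\{w_{j+1}R^j:1\le j\le L\}.$$

Since $|T|+1\le10d+3$, some block contains the slots of all its own players and no slot of a $t$-pivot with $t\in T$. Fix this block and call its players $1,\dots,N$ insiders. They satisfy (1) for all $t\in T$. Any other holder of a slot in the block bids at most $R^{2/3}$, by the argument of Step 1. Let $z$ be the insider with the lowest slot. His position is at least $N$.

*Step 3: insider $\ell$ holds position $\ell$ for every $\ell\le L$.* Let $f$ be the least counterexample. He holds some position $e>f$.

An insider holding position $f$ has index above $f$, so his budget limits his price to $t=w_{f+1}R^f$. Thus no $t$-high player holds position $f$. Since $w_{f+1}\le(1-\delta/2)w_f$, rule $(*)$ applied to $f$ gives $e<f+d\le6d$.

It follows that $z>f$, and that the position of $z$ is at least $e+d$. Player $z$ can afford position $e$ at price $R^{f+1}$. Moreover $v_z\ge(1+\delta)R^{f+1}$, so $R^{f+1}\le(1-\delta/2)v_z$. By $(*)$ and (1), player $f$ pays more than $R^{f+1}$. This exceeds his value, a contradiction.

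*Step 4: there are too few guards.* By Step 3, $z>L$. For $\ell\le L$, apply $(*)$ to $z$ and position $\ell$, with $t=R^\ell\le v_z/R$. This gives $b_\ell>R^\ell$. Also $p_\ell\le v_\ell<R^{\ell+1}$. By (1),

$$R^\ell<p_\ell\le b_\ell\le R^{\ell+1},\qquad\text{and so}\qquad u_\ell<N\delta R^{-a}.$$

Let $2\le\ell\le L$. If insider $\ell$ could keep his slot by moving to $R^{\ell-1}$, he would get at least $(1-1/R)R^{-a}$. By (7) this exceeds $\alpha u_\ell$. By Lemma 3, his slot therefore has a guard $y$ with

$$R^{\ell-1}<b_y\le R^{\ell+1}. \tag{8}$$

At most $N<8d$ positions of the block are held by $R^{2/3}$-high players, and these include the first $L$. So some position beyond $L$ is free at the turn of $y$, and he is eligible for it. Hence $y$ holds a position of this block beyond $\ell$. Since $b_y>R^{2/3}$, he is an insider. He is not one of $\ell+1,\dots,L$, who all bid more than $R^{\ell+1}$. So he is one of the $2d$ insiders with index above $L$.

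A given bid satisfies (8) for at most two values of $\ell$. Therefore $5d-1=L-1\le4d$, contradicting $d\ge2$. ∎

## 6 Discussion

Testing affordability at the bid prevents a player from pushing a rival out of his slot by raising the rival's price, which is the manipulation identified in [5]. It does not prevent a winner from lowering his own price. This second manipulation defeats every test in Definition 1, even approximately. Of the three budget-conscious auctions of [5], only BCSP(best offer) is left as a stable option. There the price of a slot is set by a competitor for that same slot, so the price setter is automatically a guard.

Two quantitative questions remain open. We have not optimized the constant in Theorem 3: for BCSP(bid), the least number of slots at which the approximation factor becomes unbounded lies between $3$ and $188$. We also have no upper bound to match the exponent $\sqrt k$ in Theorem 4. Our results concern pure strategies only, and it would be interesting to understand the mixed equilibria of these auctions.
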